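\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}

\title{On sharp conditions and rates of convergence for data assimilation in one-dimensional shallow water}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational data assimilation estimates the initial surface displacement in the shallow water equations (SWE) from height records at a few points. For the linear SWE on the line with constant depth, Kevlahan, Khan and Protas gave a sufficient condition for convergence of gradient descent: band-limited data and a pair of observation points closer than half the shortest wavelength. We remove both hypotheses and allow any depth that has bounded variation and is bounded away from zero. With noise-free records of unlimited duration, the iteration converges for all square-integrable data if and only if there are at least two points. For a compactly supported initial error, the error after $n$ iterations is $O(n^{-1/4})$, and this rate is sharp. For sufficiently long finite records we find a necessary and sufficient condition on such errors. For constant depth and unlimited records, the best exponent attainable with $N$ points for compactly supported $H^s$ errors is $\min\{3/4,\,1/4+(N-2)s/2\}$. Finally, we treat smooth subcritical solutions of the nonlinear SWE with data supported in a known interval. Given any two points and a long enough record, projected gradient descent converges geometrically for small waves over smooth bathymetry, and locally for waves of finite amplitude over a flat bottom.
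\end{abstract}

\section{Introduction}\label{sec:intro}

A tsunami forecast needs an estimate of the initial displacement of the sea surface, and the direct evidence for it comes from a small number of gauges. In variational data assimilation the estimate is found by minimizing the misfit at the gauges with a gradient method. In this paper we determine, in one space dimension, when that method finds the true displacement and how fast it does so.

Kevlahan, Khan and Protas~\cite{KKP} studied this question for the linear shallow water equations (SWE) with constant depth and observation points $x_1,\dots,x_N$. Their theorem assumes that the true initial condition has no Fourier components beyond some $k_{\max}$, and gives
\begin{equation}\label{eq:KKP}
|\widehat\psi(k)|\neq1,\qquad \widehat\psi(k)=\frac1N\sum_{j=1}^Ne^{2ikx_j},
\end{equation}
as a sufficient condition for convergence. Since $\widehat\psi(0)=1$, we read \eqref{eq:KKP} as a condition on $0<|k|\le k_{\max}$. It holds when two points are less than $\pi/k_{\max}$ apart. The proof identifies the fixed point of the iteration and gives no rate. Bathymetry, nonlinearity and the benefit of additional points are examined in \cite{KKP} by computation, and Khan and Kevlahan~\cite{KK} later carried the computations to two dimensions.

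The underlying uniqueness question has close relatives in control theory. Avdonin and Tucsnak~\cite{AT} found the sharp time for controlling two strings from a common endpoint, and D\'ager and Zuazua~\cite{DZ} developed the theory for networks of strings. In these works common eigenfrequencies are the obstruction, and Diophantine conditions measure the distance from it. Recently Ammari and Sini~\cite{AS} studied control of the one-dimensional wave equation by point sources, which is dual to observation at points, in terms of periodization, circle rotations and small divisors. We therefore claim no novelty for the role of rationally dependent spacings at constant depth. Feizmohammadi~\cite{Fe} recovers a smooth wave speed and a compactly supported initial displacement from one record on a half-line, where the boundary reflects the wave towards the observer. For quasilinear systems, Li~\cite{Li} proved local observability on a bounded interval with known boundary conditions. Our concern is the assimilation algorithm itself, on a domain with no boundary and with only the height observed.

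Let $D(x)$ be the depth at rest, $\eta(x,t)$ the surface displacement and $u(x,t)$ the velocity, with $x\in\RR$. The nonlinear SWE are
\begin{equation}\label{eq:nl}
\eta_t+\big((D+\eta)u\big)_x=0,\qquad u_t+\big(\tfrac12u^2+\eta\big)_x=0,\qquad (\eta,u)|_{t=0}=(\phi,0).
\end{equation}
In terms of the flux $q=Du$ their linearization is
\begin{equation}\label{eq:lin}
\eta_t+q_x=0,\qquad q_t+D\eta_x=0,\qquad (\eta,q)|_{t=0}=(\phi,0).
\end{equation}
We assume throughout that
\begin{equation}\label{eq:D}
D\text{ has finite total variation on }\RR,\qquad \inf D>0.
\end{equation}
Thus steps are allowed, and the variation need not be small. All observations are free of noise.

Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:KKP} by necessary and sufficient conditions for \eqref{eq:lin}. The iteration analyzed in \cite{KKP} corresponds to an infinite observation time. In that case any two distinct points suffice for all $L^2$ data, and compactly supported errors decay like $n^{-1/4}$ or faster. For a finite observation time above an explicit threshold, the only obstructions within the range of the gauges are standing waves with a node at every gauge. Theorem~\ref{thm:rate} finds the best convergence exponent over all placements of the gauges, for constant depth and infinite time. Theorem~\ref{thm:nl} proves geometric convergence of a projected iteration for smooth subcritical solutions of \eqref{eq:nl} with known support, either for small waves or, over a flat bottom, from a good first guess. The key observation is that the energy between two gauges must eventually leave through them, and that the energy flux contains the observed height as a factor.

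Section~\ref{sec:assim} formulates the assimilation problem and Section~\ref{sec:analysis} derives the estimates needed in the linear case. The main theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:rates} treats the placement of the points and Section~\ref{sec:nl} the nonlinear equations. Section~\ref{sec:concl} summarizes the results and their limitations.

\section{Assimilation of height observations over variable depth}\label{sec:assim}

Let $x_1<\dots<x_N$ be the observation points and $0<T\le\infty$ the observation time. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for real $L^2$ norms and inner products, and $C,c$ for positive constants that may change from line to line. Table~\ref{tab:notation} collects the notation.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
{\bf Symbol}&{\bf Meaning}\\
\hline
$\phi^{(t)},\ \phi^{(g)},\ \phi^{(n)}$&true initial condition, first guess, $n$th iterate\\
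$e_n$&error $\phi^{(n)}-\phi^{(t)}$\\
$G_T$&map from the initial condition to the height records\\
$A,\ \Pi_\lambda$&Hessian $G_T^*G_T$ and its spectral projection on $[0,\lambda]$\\
$\sigma(x,y)$&travel time $\big|\int_y^xD(z)^{-1/2}\,dz\big|$\\
$\Res$&set of resonant frequencies, defined in \eqref{eq:res}\\
$H^s_K$&functions in $H^s(\RR)$ supported in a compact interval $K$\\
\hline
\end{tabular}
\caption{Notation. The symbols for the initial conditions are those of \cite{KKP}.}\label{tab:notation}
\end{table}

The generator of \eqref{eq:lin}, with domain $H^1\times H^1$, is skew-adjoint for the energy $\int(\eta^2+q^2/D)\,dx$. Hence the solution exists for all $t\in\RR$ and has energy $\|\phi\|^2$. By uniqueness, $\eta$ is even and $q$ is odd in $t$. We call a solution \emph{regular} if it belongs to $C(\RR;H^1_{\rm loc})\cap C^1(\RR;L^2_{\rm loc})$, as it does when $\phi\in H^1$. Regular solutions satisfy
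\begin{equation}\label{eq:energy}
\partial_t(\eta^2+q^2/D)+2\partial_x(\eta q)=0,
\end{equation}
so energy travels with speed at most $\sup\sqrt D$.

Define $G_T\phi=(\eta(x_j,\cdot))_{j=1}^N\in L^2(0,T)^N$. Lemma~\ref{lem:side} below shows that $G_T$ extends to a bounded operator on $L^2(\RR)$, also for $T=\infty$. The cost functional and its gradient are
\[
\J(\phi)=\tfrac12\|G_T\phi-G_T\phi^{(t)}\|^2,\qquad \nabla\J(\phi)=A(\phi-\phi^{(t)}).
\]
As in \cite{KKP}, we use gradient descent with exact line search:
\begin{equation}\label{eq:iter}
\phi^{(n+1)}=\phi^{(n)}-\gamma_n\nabla\J(\phi^{(n)}),\qquad \phi^{(0)}=\phi^{(g)},\qquad
\gamma_n=\frac{\|Ae_n\|^2}{\langle A^2e_n,Ae_n\rangle}.
\end{equation}
If $Ae_n=0$ the iteration has stopped, and we put $\gamma_n=1/\|A\|$.

When $D=1$ we have $\eta(x,t)=\frac12(\phi(x-t)+\phi(x+t))$, and so
\begin{equation}\label{eq:A}
Af(x)=\frac14\sum_{j=1}^N\mathbf 1_{\{|x-x_j|<T\}}\big(f(x)+f(2x_j-x)\big).
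\end{equation}
For $T=\infty$, equations \eqref{eq:iter} and \eqref{eq:A} give exactly the iteration in the theorem of \cite{KKP}.

Over variable depth, standing waves take the place of Fourier modes. The pair $(v(x)\cos kt,\ p(x)\sin kt)$ solves the differential equations in \eqref{eq:lin} when
\begin{equation}\label{eq:ode}
v'=-kp/D,\qquad p'=kv.
\end{equation}
Let $(v_k(x;y),p_k(x;y))$ be the solution equal to $(0,-1)$ at $x=y$. We omit $y$ when $y=x_1$. By Picard iteration, $v_k(x;y)=k\int_y^xD^{-1}+O(k^3)$ is an odd entire function of $k$. The \emph{resonant frequencies} are the elements of
\begin{equation}\label{eq:res}
\Res=\{k>0:\ v_k(x_1)=\dots=v_k(x_N)=0\}.
\end{equation}
For $D=1$ we have $v_k(x)=\sin k(x-x_1)$, and $\Res$ is the set of $k>0$ at which \eqref{eq:KKP} fails.

\section{Analysis of the linear assimilation problem}\label{sec:analysis}

\subsection{Energy estimates}

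We begin with three estimates of a known type. The first uses a Morawetz multiplier. The other two are sidewise energy estimates, in which $x$ is treated as the evolution variable; see \cite{CZ,SZ} for their use with coefficients of bounded variation.

\begin{lemma}\label{lem:side}
There is a constant $C$, depending only on $D$, such that the following hold for all $x,y\in\RR$.
\begin{enumerate}
\item[(a)] If $\phi\in H^1$, then $\int_\RR(\eta^2+q^2)(y,t)\,dt\le C\|\phi\|^2$.
\item[(b)] For every regular solution and every $\ell>0$,
\[
\int_{|t|<\ell}(\eta^2+q^2)(x,t)\,dt\le C\int_{|t|<\ell+\sigma(x,y)}(\eta^2+q^2)(y,t)\,dt.
\]
\item[(c)] For every $k\in\mathbb C$ and every solution of \eqref{eq:ode},
\[
(|v|^2+|p|^2)(x)\le Ce^{2|\im k|\sigma(x,y)}(|v|^2+|p|^2)(y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take $D$ right-continuous and let $\log r(x)$ be the total variation of $\log D$ on $(-\infty,x]$. Then $r\ge1$ is bounded, and both $r$ and $rD$ are nondecreasing.

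(a) For any function $\beta$ of bounded variation, integration by parts gives
\[
\frac d{dt}\int2\beta\eta q\,dx=-\int\big(\beta D(\eta^2)_x+\beta(q^2)_x\big)dx=\int\eta^2\,d(\beta D)+\int q^2\,d\beta .
\]
For $\beta=r\mathbf 1_{[y,\infty)}$ we have $d\beta\ge\delta_y$ and $d(\beta D)\ge(\inf D)\delta_y$. Since $|\int2\beta\eta q\,dx|\le C\|\phi\|^2$, integration in $t$ proves (a).

For (b) and (c) we may assume $x<y$, by reflection. If $a,b\ge0$ are absolutely continuous on $[x,y]$ and $Da'+b'\ge0$, then
\[
d(rDa+rb)=a\,d(rD)+b\,dr+r(Da'+b')\,dz\ge0,
\]
and therefore $(a+b)(x)\le C(a+b)(y)$.

For (b), put $l(z)=\ell+\sigma(x,z)$, and let $a(z)$ and $b(z)$ be the integrals of $\eta^2(z,t)$ and $q^2(z,t)$ over $|t|<l(z)$. Then
\[
Da'+b'=-2\big[\eta q\big]_{t=-l}^{t=l}+D^{-1/2}\sum_\pm(D\eta^2+q^2)(z,\pm l)\ge0 .
\]
For (c), equation \eqref{eq:ode} gives
\[
\big|D(|v|^2)'+(|p|^2)'\big|\le4|\im k||v||p|\le2|\im k|D^{-1/2}(D|v|^2+|p|^2),
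\]
so we may take $(a,b)=e^{2|\im k|\sigma(x,z)}(|v|^2,|p|^2)$.
\end{proof}

The next inequality is the reason that no spacing condition is needed. The function $\phi$ in it need not be supported in $K$.

\begin{proposition}\label{prop:obs}
Let $N\ge2$ and let $K$ be a compact interval. There is a constant $C$ such that
\begin{equation}\label{eq:obs}
\|\phi\|_{L^2(K)}^2\le C\|\phi\|\,\|G_\infty\phi\|\qquad\text{for all }\phi\in L^2(\RR).
\end{equation}
\end{proposition}

\begin{proof}
By density we may assume $\phi\in H^1$. Let $E(t)=\int_{x_1}^{x_2}(\eta^2+q^2/D)\,dx$, an even function of $t$. By Lemma~\ref{lem:side}(a) it is integrable on $\RR$, so $\inf E=0$. By \eqref{eq:energy} and Lemma~\ref{lem:side}(a) again,
\begin{equation}\label{eq:supE}
\sup_tE(t)\le2\sum_{j=1}^2\int_0^\infty|\eta q|(x_j,t)\,dt\le C\|G_\infty\phi\|\,\|\phi\|.
\end{equation}
Let $K'$ be the set of points within distance $\sup\sqrt D$ of $K$, and put $\tau=1+\max\{\sigma(x,y):x\in K',\ x_1\le y\le x_2\}$. For each $y\in[x_1,x_2]$, finite speed of propagation and Lemma~\ref{lem:side}(b) give
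\[
2\|\phi\|_{L^2(K)}^2\le\int_{K'}\int_{-1}^1(\eta^2+q^2/D)\,dt\,dx\le C\int_{-\tau}^\tau(\eta^2+q^2)(y,t)\,dt .
\]
Average over $y$ and apply \eqref{eq:supE}.
\end{proof}

For lower bounds we use packets of standing waves.

\begin{lemma}\label{lem:packet}
For $g\in C_c^\infty(0,\infty)$ put $\phi_g=\int g(k)v_k\,dk$. Then
\[
\|\phi_g\|\le C\|g\|,\qquad \|G_\infty\phi_g\|^2=\frac\pi2\sum_{j=1}^N\int g(k)^2v_k(x_j)^2\,dk .
\]
\end{lemma}

\begin{proof}
The functions $\eta=\int gv_k\cos kt\,dk$ and $q=\int gp_k\sin kt\,dk$ form a regular solution with data $(\phi_g,0)$. By Lemma~\ref{lem:side}(c), $v_k(x)$ and $p_k(x)$ are bounded uniformly in real $k$ and $x$. Plancherel's theorem thus gives $\int_0^\infty(\eta^2+q^2)(x,t)\,dt\le C\|g\|^2$ for every $x$. The energy in $(-R,R)$ tends to zero as $t\to\infty$, by the Riemann--Lebesgue lemma and dominated convergence. Hence \eqref{eq:energy} gives
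\[
\int_{-R}^R\phi_g^2\,dx=2\int_0^\infty\big[\eta q\big]_{x=-R}^{x=R}\,dt\le C\|g\|^2\qquad\text{for all }R.
\]
Smooth cut-offs of $\phi_g$ lie in $H^1$ and converge to $\phi_g$ in $L^2$. By finite speed of propagation, their solutions eventually equal $(\eta,q)$ on any bounded set. So $G_\infty\phi_g=(\eta(x_j,\cdot))_j$, and Plancherel's theorem gives the second formula.
\end{proof}

\subsection{Gradient descent with exact line search}

Because $\gamma_n$ depends on $e_n$, iteration \eqref{eq:iter} is nonlinear. The following lemma shows that its speed is nevertheless determined by the spectral distribution of $e_0$. Part (a) is classical \cite{KN}, and rates under source conditions are given in \cite{NS}. The use of spectral projections to describe rates follows \cite{Ne}, and the monotonicity used in (c) goes back to Akaike~\cite{Ak} and Forsythe~\cite{Fo}.

\begin{lemma}\label{lem:sd}
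The errors of iteration \eqref{eq:iter} have the following properties.
\begin{enumerate}
\item[(a)] $e_n$ converges in $L^2$ to $\Pi_0e_0$, the orthogonal projection of $e_0$ on $\ker G_T$.
\item[(b)] If $\nu>0$ and $\|\Pi_\lambda e_0\|\le B\lambda^\nu$ for all $\lambda>0$, then $\|e_n\|\le CBn^{-\nu}$ and $\J(\phi^{(n)})\le CB^2n^{-2\nu-1}$, where $C$ depends only on $\nu$ and $\|A\|$.
\item[(c)] There is $c>0$, depending on $e_0$, such that $\|e_n\|\ge\frac12\|\Pi_{c/n}e_0\|$ for all $n\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda=\|A\|$ and let $\mu_n$ be the spectral measure of $e_n$ on $[0,\Lambda]$. Then $d\mu_{n+1}=(1-\gamma_n\lambda)^2d\mu_n$ and $\gamma_n\int\lambda^3d\mu_n=\int\lambda^2d\mu_n$, with $\gamma_n\ge1/\Lambda$. Let $\omega\ge0$ be a bounded function such that $\omega(\lambda)/\lambda$ is nonincreasing. Apply Chebyshev's integral inequality to the oppositely ordered functions $\omega/\lambda$ and $\lambda$, with the measure $\lambda^2d\mu_n$. It gives $\gamma_n\int\omega\lambda^2d\mu_n\le\int\omega\lambda\,d\mu_n$, and hence
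\[
\int\omega\,d\mu_{n+1}\le\int\omega\,(1-\gamma_n\lambda)\,d\mu_n\le\int\omega\,(1-\lambda/\Lambda)\,d\mu_n .
\]
The weight $\omega\,(1-\lambda/\Lambda)$ has the same properties as $\omega$, so we can iterate. The choices $\omega=1$ and $\omega=\lambda$ give
\begin{equation}\label{eq:compare}
\|e_n\|^2\le\int e^{-n\lambda/\Lambda}d\mu_0,\qquad
2\J(\phi^{(n)})\le\int\lambda e^{-n\lambda/\Lambda}d\mu_0\le\frac{2\Lambda}n\int e^{-n\lambda/(2\Lambda)}d\mu_0 .
\end{equation}
Since $\Pi_0e_n=\Pi_0e_0$, we obtain $\|e_n-\Pi_0e_0\|^2=\|e_n\|^2-\mu_0(\{0\})\to0$, which is (a). Part (b) follows from \eqref{eq:compare} and the identity $\int e^{-t\lambda}d\mu_0=t\int_0^\infty e^{-t\lambda}\|\Pi_\lambda e_0\|^2d\lambda$.

For (c) we first show that $\Gamma=\sup_n\gamma_n$ is finite. This is clear if the iteration stops. Otherwise put $z_n=Ae_n/\|Ae_n\|$. By \eqref{eq:iter},
\[
\langle z_n,z_{n+1}\rangle=0,\qquad Az_n=\gamma_n^{-1}z_n-\beta_nz_{n+1}\quad\text{with }\beta_n>0 .
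\]
Therefore $\beta_n=-\langle z_n,Az_{n+1}\rangle=\beta_{n+1}\langle z_n,z_{n+2}\rangle\le\beta_{n+1}$. It follows that
\[
\beta_0^2\le\|Az_n\|^2\le\Lambda\langle Az_n,z_n\rangle=\Lambda/\gamma_n,
\]
so $\Gamma\le\Lambda/\beta_0^2$. Finally, $e_n=\prod_{i<n}(I-\gamma_iA)e_0$, and $\prod_{i<n}(1-\gamma_i\lambda)\ge\frac12$ for $0\le\lambda\le1/(2\Gamma n)$.
\end{proof}

\section{Necessary and sufficient conditions for recovering the initial condition}\label{sec:main}

For finite $T$ only a bounded region can influence the observations. We define
\[
\Omega_T=\Big\{x:\min_{x_1\le y\le x_N}\sigma(x,y)<T\Big\},\qquad T_*=\max_{1<j<N}\sigma(x_{j-1},x_{j+1}),
\]
with $T_*=0$ if $N=2$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $D$ satisfy \eqref{eq:D}, let $x_1<\dots<x_N$ be arbitrary, and let $\phi^{(n)}$ be given by \eqref{eq:iter} with $\phi^{(t)},\phi^{(g)}\in L^2(\RR)$.
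\begin{enumerate}
\item[(i)] Let $T=\infty$. Then $\|\phi^{(n)}-\phi^{(t)}\|\to0$ for all $\phi^{(t)}$ and $\phi^{(g)}$ if and only if $N\ge2$.
\item[(ii)] Let $T=\infty$ and $N\ge2$, and let $e_0=\phi^{(g)}-\phi^{(t)}$ be supported in a compact interval $K$. Then for $n\ge1$
\[
\|\phi^{(n)}-\phi^{(t)}\|\le Cn^{-1/4}\|e_0\|,\qquad \J(\phi^{(n)})\le Cn^{-3/2}\|e_0\|^2,
\]
where $C$ depends only on $D$, $K$ and the points. If $\int e_0v_k\,dx\ne0$ for some $k\in\Res$, then also $\|\phi^{(n)}-\phi^{(t)}\|\ge cn^{-1/4}$ for some $c>0$ depending on $e_0$.
\item[(iii)] Let $N\ge2$ and $T_*<T<\infty$, and let $e_0$ have compact support in $\Omega_T$. Then $\|\phi^{(n)}-\phi^{(t)}\|\to0$ if and only if
\begin{equation}\label{eq:crit}
\int e_0v_k\,dx=0\qquad\text{for every }k\in\Res .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $N\ge2$, then $G_\infty$ is injective by Proposition~\ref{prop:obs}, and Lemma~\ref{lem:sd}(a) gives convergence. If $N=1$, take $g\ge0$, $g\not\equiv0$, in Lemma~\ref{lem:packet}. Then $G_\infty\phi_g=0$. Moreover $\phi_g\neq0$, because by \eqref{eq:ode} all $v_k$ with $k$ in the support of $g$ are positive on a common interval to the right of $x_1$. With $e_0=\phi_g$ the iteration never moves.

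(ii) Put $f=\Pi_\lambda e_0$, so that $\|G_\infty f\|\le\lambda^{1/2}\|f\|$. By \eqref{eq:obs},
\[
\|f\|^2=\langle e_0,f\rangle\le\|e_0\|\,\|f\|_{L^2(K)}\le C\lambda^{1/4}\|e_0\|\,\|f\| .
\]
Thus $\|\Pi_\lambda e_0\|\le C\lambda^{1/4}\|e_0\|$, and Lemma~\ref{lem:sd}(b) gives both upper bounds.

For the lower bound we let constants depend on $e_0$. The estimate just proved implies
\[
\|A^{-1/2}(I-\Pi_\lambda)e_0\|^2\le\int_\lambda^\infty s^{-2}\|\Pi_se_0\|^2ds\le C\lambda^{-1/2}.
\]
Suppose that $k_0\in\Res$ and $a=\int e_0v_{k_0}\,dx\ne0$. Take $g(k)=\varepsilon^{-1}\chi((k-k_0)/\varepsilon)$, where $\chi\in C_c^\infty$ has integral one. Then $\langle e_0,\phi_g\rangle\to a$ as $\varepsilon\to0$. Since $v_k(x_j)=O(|k-k_0|)$, Lemma~\ref{lem:packet} gives $\|\phi_g\|\le C\varepsilon^{-1/2}$ and $\|A^{1/2}\phi_g\|\le C\varepsilon^{1/2}$. Splitting $e_0$ into $\Pi_\lambda e_0$ and $(I-\Pi_\lambda)e_0$, we find for small $\varepsilon$ that
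\[
\tfrac12|a|\le C\varepsilon^{-1/2}\|\Pi_\lambda e_0\|+C\varepsilon^{1/2}\lambda^{-1/4}.
\]
Choose $\varepsilon=c\lambda^{1/2}$ with $c$ so small that the last term is at most $|a|/4$. Then $\|\Pi_\lambda e_0\|\ge c'\lambda^{1/4}$ for all small $\lambda$, and Lemma~\ref{lem:sd}(c) applies.

(iii) By Lemma~\ref{lem:sd}(a), convergence is equivalent to $e_0\perp\ker G_T$. Let $k\in\Res$, and let $\chi$ be a smooth cut-off equal to one on a sufficiently large interval. By finite speed of propagation $\chi v_k\in\ker G_T$. Hence \eqref{eq:crit} is necessary.

Conversely, assume \eqref{eq:crit} and let $f\in\ker G_T$. Convolve its solution in time with an even mollifier supported in $(-\varepsilon,\varepsilon)$, where $T'=T-\varepsilon>T_*$. This gives a solution $(\eta,q)\in C^\infty(\RR;H^1)$ with data $(f_\varepsilon,0)$. We have $f_\varepsilon\to f$ in $L^2$, and $\eta(x_j,t)=0$ for $|t|<T'$ and all $j$.

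Let $L_j=-\partial_xD\partial_x$ on $(x_j,x_{j+1})$ with Dirichlet conditions, and let $\Sigma_j$ be the set of positive square roots of its eigenvalues. By the min--max principle the $m$th element of $\Sigma_j$ is comparable to $m$. For $|t|<T'$ all time derivatives of $\eta$ vanish at $x_j$ and $x_{j+1}$. So $\eta(\cdot,t)$ lies in the domain of every power of $L_j$, and $\eta_{tt}=-L_j\eta$. Expansion in eigenfunctions gives
\begin{equation}\label{eq:series}
(\eta,q)=\sum_{k\in\Sigma_j}\big(V_{j,k}(x)\cos kt,\ P_{j,k}(x)\sin kt\big),\qquad x_j\le x\le x_{j+1},\quad |t|<T'.
\end{equation}
Here $(V_{j,k},P_{j,k})$ solves \eqref{eq:ode}, and $V_{j,k}$ vanishes at $x_j$ and $x_{j+1}$. Extend these solutions of \eqref{eq:ode} to $\RR$, and set them to zero for $k\notin\Sigma_j$. The integrals $\int V_{j,k}^2=\int P_{j,k}^2/D$ over $(x_j,x_{j+1})$ decay faster than any power of $k$. By Lemma~\ref{lem:side}(c), so does $\sup_\RR(|V_{j,k}|+|P_{j,k}|)$. Each series \eqref{eq:series} therefore defines a regular solution on $\RR^2$.

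We show that adjacent series coincide, by a biorthogonality argument of the kind used for coupled strings \cite{AT,DZ}. Let $1<j<N$ and $c_k=P_{j,k}(x_j)-P_{j-1,k}(x_j)$. Continuity of $q$ at $x_j$ gives
\begin{equation}\label{eq:ck}
\sum_{k\in\Sigma_{j-1}\cup\Sigma_j}c_k\sin kt=0,\qquad |t|<T'.
\end{equation}
The even entire function $\Phi(k)=v_k(x_{j-1};x_j)\,v_k(x_{j+1};x_j)$ is not identically zero and vanishes on $\Sigma_{j-1}\cup\Sigma_j$. By Lemma~\ref{lem:side}(c), $|\Phi(k)|\le Ce^{T_*|\im k|}$. Let $k_0\in\Sigma_{j-1}\cup\Sigma_j$ be a zero of order $m$, and put
\[
\Psi(k)=\frac{k\,\Phi(k)}{(k^2-k_0^2)^m}.
\]
This function is odd, entire, of exponential type at most $T_*$, and square-integrable on $\RR$. By the Paley--Wiener theorem, $\Psi(k)=\int_0^{T_*}\vartheta(t)\sin kt\,dt$ for some $\vartheta\in L^2(0,T_*)$. Integrating \eqref{eq:ck} against $\vartheta$ gives $c_{k_0}\Psi(k_0)=0$, so $c_{k_0}=0$.

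Thus $(V_{j-1,k},P_{j-1,k})$ and $(V_{j,k},P_{j,k})$ agree at $x_j$, and hence everywhere. So $V_{j,k}$ is independent of $j$ and vanishes at every observation point. It is therefore a multiple $b_kv_k$, with $b_k=0$ unless $k\in\Res$. (For $N=2$ this conclusion is immediate.) The difference between $(\eta,q)$ and the common series vanishes on $[x_1,x_N]\times(-T',T')$. Applying Lemma~\ref{lem:side}(b) to this difference gives
\[
f_\varepsilon=\sum_{k\in\Res}b_kv_k\qquad\text{on }\Omega_{T'},
\]
with uniform convergence. For small $\varepsilon$ the support of $e_0$ lies in $\Omega_{T'}$, so $\langle e_0,f_\varepsilon\rangle=0$ by \eqref{eq:crit}. Letting $\varepsilon\to0$ gives $\langle e_0,f\rangle=0$.
\end{proof}

Part (i) with $D=1$ contains the theorem of \cite{KKP} and removes its hypotheses on the spectrum and the spacing. In that special case the explanation is simple: for $N\ge2$, condition \eqref{eq:KKP} fails only on a discrete set, which cannot support the Fourier transform of a nonzero $L^2$ function. We now discuss what the other parts say about the number of points.

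Suppose first that $N=2$. Then $\Res=\Sigma_1$ is infinite for every depth and every spacing, and the functions $v_k$, $k\in\Res$, form an orthogonal basis of $L^2(x_1,x_2)$. For $T=\infty$ the error is of exact order $n^{-1/4}$ for all $e_0$ outside a proper closed subspace of $L^2(K)$. For finite $T$ the same errors do not tend to zero at all. When $D=1$, condition \eqref{eq:crit} concerns the sine transform of $e_0$ at the wavenumbers $m\pi/(x_2-x_1)$. These are the wavenumbers at which the finite-time computations of \cite{KKP} show persistent errors. The spacing rule of \cite{KKP} remains useful in practice because it moves them into the tail of the spectrum.

Suppose next that $N\ge3$. Each $v_k$ has isolated zeros. Hence, given $x_1$ and $x_2$, the set $\Res$ is empty for all but countably many positions of $x_3$. For every other position and every $T>T_*$, all errors with compact support in $\Omega_T$ tend to zero. So three is the smallest number of points that can remove all such errors with a finite record.

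The threshold $T_*$ cannot be lowered in general, as the following construction in the spirit of Fine and Wilf~\cite{FW} shows. Let $D=1$ and take the points $-a,0,b$ with $a/b$ irrational, so that $\Res=\emptyset$. Let $T<T_*=a+b$. Join two points of $(-T,T)$ when they differ by $2a$ or $2b$. Each link is a step of the irrational rotation by $2a$ on $\RR/2(a+b)\ZZ$, and $(-T,T)$ misses an arc of this circle. Hence the connected classes are finite. Let $m(x)$ be the mean of the class of $x$. This function is bounded, measurable and odd. It is nonzero almost everywhere, since $m(x)-x$ takes only countably many values. It has an odd $2a$-periodic extension $f_a$ and an odd $2b$-periodic extension $f_b$. Let $f=f_a$ on $(-a-T,T)$, $f=f_b$ on $(-T,b+T)$, and $f=0$ elsewhere. Then $Af=0$ by \eqref{eq:A}, and convergence fails whenever $\langle e_0,f\rangle\ne0$.

\section{Best attainable convergence rates at constant depth}\label{sec:rates}

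In this section $D=1$ and $T=\infty$. Equally spaced points have resonant frequencies, so by Theorem~\ref{thm:main}(ii) their typical rate is $n^{-1/4}$ however many points are used. We now find how much can be gained by other placements. For $N\ge3$ and integers $m\ge0$, put
\[
\alpha_j=\frac{x_j-x_1}{x_2-x_1},\qquad \delta_m=\max_{3\le j\le N}\dist(m\alpha_j,\ZZ).
\]
We call the placement \emph{badly approximable} if $\delta_m\ge cm^{-1/(N-2)}$ for all $m\ge1$. By a theorem of Perron \cite[Chapter II]{Sc}, this holds when $1,\alpha_3,\dots,\alpha_N$ is a basis of a real number field of degree $N-1$. An example is $\alpha_j=2^{(j-2)/(N-1)}$, with any value of $x_2-x_1$.

\begin{theorem}\label{thm:rate}
Let $D=1$, $T=\infty$, $N\ge3$ and $s\ge0$. Let $K$ be a compact interval of positive length, and put
\[
\nu=\min\Big\{\frac34,\ \frac14+\frac{(N-2)s}2\Big\}.
\]
\begin{enumerate}
\item[(i)] For a badly approximable placement, $\|\phi^{(n)}-\phi^{(t)}\|\le Cn^{-\nu}\|e_0\|_{H^s}$ for all $e_0\in H^s_K$.
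\item[(ii)] For every placement and every $\nu'>\nu$ there is $e_0\in H^s_K$ for which $n^{\nu'}\|\phi^{(n)}-\phi^{(t)}\|$ is unbounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Translate so that $x_1=0$. Following \cite{KKP}, we take the Fourier transform $\widehat f(k)=\int fe^{-ikx}dx$ of \eqref{eq:A}. Write $\widehat\psi=|\widehat\psi|e^{2i\theta}$, with $\theta(k)$ defined modulo $\pi$. For real $f$ and $z=e^{i\theta}\widehat f$ we obtain
\[
e^{i\theta}\widehat{Af}=\tfrac N4\big(z+|\widehat\psi|\,\overline z\big).
\]
So $A$ multiplies the real part of $z$ by $\frac N4(1+|\widehat\psi|)$ and the imaginary part by $\frac N4(1-|\widehat\psi|)$. For $\lambda<N/4$ it follows that
\begin{equation}\label{eq:spec}
\|\Pi_\lambda f\|^2=\frac1\pi\int_{S_\lambda}\Big(\int f(x)\sin\big(kx-\theta(k)\big)dx\Big)^2dk,
\end{equation}
where $S_\lambda=\{k>0:\frac N4(1-|\widehat\psi(k)|)\le\lambda\}$.

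Let $k_m=m\pi/x_2$ and $I_m=\{k>0:|k-k_m|\le\pi/(2x_2)\}$. The identity
\[
1-|\widehat\psi(k)|^2=\frac4{N^2}\sum_{i<j}\sin^2k(x_i-x_j)
\]
shows that $1-|\widehat\psi(k)|$ is comparable to $\max_j\dist(kx_j,\pi\ZZ)^2$. On $I_m$ the distance with $j=2$ equals $x_2|k-k_m|$. The others differ from $\pi\dist(m\alpha_j,\ZZ)$ by at most $x_N|k-k_m|$. Hence, uniformly in $m\ge0$,
\begin{equation}\label{eq:symbol}
c(|k-k_m|+\delta_m)^2\le1-|\widehat\psi(k)|\le C(|k-k_m|+\delta_m)^2,\qquad k\in I_m .
\end{equation}
Near $k=0$ we may take $\theta(k)=\bar xk+O(k^2)$, where $\bar x$ is the mean of the $x_j$.

(i) Let $f\in H^s_K$ and let $\lambda$ be small. By \eqref{eq:symbol}, $S_\lambda\cap I_m$ lies within $C\lambda^{1/2}$ of $k_m$, and it is empty unless $\delta_m\le C\lambda^{1/2}$. On $S_\lambda\cap I_0$ the inner integral in \eqref{eq:spec} is $O(k\|f\|)$, so this set contributes at most $C\lambda^{3/2}\|f\|^2$. Every other contributing index satisfies $m\ge m_0=c\lambda^{-(N-2)/2}$. By the Sobolev inequality on $I_m$, these indices contribute at most
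\[
C\lambda^{1/2}\sum_{m\ge m_0}\sup_{I_m}|\widehat f|^2
\le C\lambda^{1/2}\int_{k\ge cm_0}\big(|\widehat f|^2+|\widehat{xf}|^2\big)dk
\le C\lambda^{1/2}m_0^{-2s}\|f\|_{H^s}^2 .
\]
The last step uses $\|xf\|_{H^s}\le C\|f\|_{H^s}$ on $H^s_K$. Thus $\|\Pi_\lambda f\|\le C\lambda^\nu\|f\|_{H^s}$ for small $\lambda$, and trivially for all other $\lambda$. Lemma~\ref{lem:sd}(b) gives (i).

(ii) Suppose that $\|e_n\|=O(n^{-\nu'})$ for every $e_0\in H^s_K$. Then $\|\Pi_\lambda e_0\|=O(\lambda^{\nu'})$ by Lemma~\ref{lem:sd}(c). The uniform boundedness principle gives
\begin{equation}\label{eq:ubp}
\|\Pi_\lambda f\|\le C\lambda^{\nu'}\|f\|_{H^s},\qquad f\in H^s_K,\quad\lambda>0 .
\end{equation}
First take $f$ with $\int(x-\bar x)f\,dx\ne0$. The inner integral in \eqref{eq:spec} has modulus at least $ck$ for small $k$, and $S_\lambda$ contains $(0,c\lambda^{1/2})$. So $\|\Pi_\lambda f\|^2\ge c\lambda^{3/2}$ for small $\lambda$, which forces $\nu'\le3/4$.

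Next let $\varepsilon>0$ be small. Dirichlet's approximation theorem gives an integer $1\le m\le C\varepsilon^{-(N-2)}$ with $\delta_m\le\varepsilon$. By \eqref{eq:symbol}, the interval $|k-k_m|\le\varepsilon$ lies in $S_\lambda$ for $\lambda=C\varepsilon^2$. On this interval $\widehat\psi=1+O(\varepsilon)$, so we may take $\theta=O(\varepsilon)$. Fix a smooth $\chi\ge0$, $\chi\not\equiv0$, supported in $K$, and let $f=\chi\sin k_mx$. The inner integral in \eqref{eq:spec} is $\int\chi\sin^2k_mx\,dx+O(\varepsilon)$, which is bounded below uniformly in $m\ge1$. Hence $\|\Pi_\lambda f\|^2\ge c\varepsilon$, while $\|f\|_{H^s}\le Cm^s$. Now \eqref{eq:ubp} gives $\varepsilon^{1/2}\le C\varepsilon^{2\nu'-(N-2)s}$. Letting $\varepsilon\to0$ shows that $\nu'\le1/4+(N-2)s/2$. Together with the first bound this gives $\nu'\le\nu$.
\end{proof}

For example, for compactly supported $H^1$ errors the points $0,d,\sqrt2\,d$ give the rate $n^{-3/4}$ for every $d>0$, and no finite array has a larger exponent.

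\section{Convergence of the assimilation for the nonlinear equations}\label{sec:nl}

We now consider \eqref{eq:nl} with $N\ge2$ and $T<\infty$. In addition to \eqref{eq:D}, let $D$ be smooth with bounded derivatives. Fix a compact interval $K$, of length $|K|$, that contains $x_1$, $x_2$ and the support of $\phi^{(t)}$. The displacement may lie on either side of the points or between them.

\subsection{The projected iteration}

The $L^2$ gradient can have jumps, as \eqref{eq:A} already shows, so the iterates must be kept in a class of smooth solutions. We call a nonempty convex set $\Cc\subset H^2_K$ \emph{admissible}, with constants $M,\kappa>0$, if it is closed in $L^2$ and every $\phi\in\Cc$ generates a solution of \eqref{eq:nl} in $C([0,T];H^2)$ with
\[
\|(\eta,u)(t)\|_{H^2}\le M,\qquad \sqrt{D+\eta}-|u|\ge\kappa\qquad(0\le t\le T).
\]
Thus the waves do not break and the flow is subcritical.

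We use the standard well-posedness theory for symmetrizable hyperbolic systems \cite{Ka}: the set of $H^2$ data whose solution exists in $C([0,T];H^2)$ with depth bounded away from zero is open, and the solution depends continuously on the data in these norms. Consequently, a small closed ball in $H^2_K$ about any datum with such a subcritical solution is admissible. For the ball of radius $\delta$ about zero we can take $\kappa=\frac12\inf\sqrt D$, and $M\to0$ as $\delta\to0$.

Let $F(\phi)=(\eta(x_j,\cdot))_j\in L^2(0,T)^N$ and $\J(\phi)=\frac12\|F(\phi)-F(\phi^{(t)})\|^2$. Let $F'(\phi)$ be the observation operator for the equations linearized about the solution with datum $\phi$. The adjoint method computes $\nabla\J(\phi)=F'(\phi)^*(F(\phi)-F(\phi^{(t)}))$. With $P_\Cc$ the $L^2$ projection on $\Cc$, we consider
\begin{equation}\label{eq:proj}
\phi^{(n+1)}=P_\Cc\big(\phi^{(n)}-\gamma\nabla\J(\phi^{(n)})\big),\qquad\phi^{(0)}=\phi^{(g)}.
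\end{equation}

\begin{theorem}\label{thm:nl}
Under the assumptions of this section, suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $D=1$, the set $\Cc$ is admissible with constants $M,\kappa$, and $T>|K|/\kappa$.
\item[(b)] $T\ge T_0$ and $\Cc=\{\phi\in H^2_K:\|\phi\|_{H^2}\le\delta\}$ with $\delta\le\delta_0$. Here $T_0,\delta_0>0$ are suitable constants depending on $D$, $K$ and the points, and $\delta_0$ also depends on $T$.
\end{enumerate}
Then
\begin{equation}\label{eq:stab}
\|\phi-\tilde\phi\|\le C\|F(\phi)-F(\tilde\phi)\|\qquad\text{for all }\phi,\tilde\phi\in\Cc .
\end{equation}
Moreover, there are $\rho,\gamma_0,c>0$ such that, if $\phi^{(t)},\phi^{(g)}\in\Cc$, $\|e_0\|\le\rho$ and $0<\gamma\le\gamma_0$, then iteration \eqref{eq:proj} satisfies
\[
\|\phi^{(n)}-\phi^{(t)}\|\le(1-c\gamma)^{n/2}\|e_0\| .
\]
In case (b) the restriction $\|e_0\|\le\rho$ is not needed.
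\end{theorem}

\subsection{Proof of stability and convergence}

\begin{proof}[Proof of Theorem~\ref{thm:nl}]
\emph{Step 1: linear estimates.} Consider, for $W=(\zeta,w)$ and $f=(f_1,f_2)$, the system
\begin{equation}\label{eq:L}
\zeta_t+(U\zeta+hw)_x=f_1,\qquad w_t+(\zeta+Uw)_x=f_2,\qquad W|_{t=0}=(\xi,0).
\end{equation}
Here $(h,U)$ is the mean of $(D+\eta,u)$ over two solutions with data in $\Cc$, which may be equal. The coefficients are $C^1$ with bounded derivatives, and $\sqrt h-|U|\ge\kappa$ by concavity. Since the fluxes in \eqref{eq:nl} are quadratic, the difference of the two solutions solves \eqref{eq:L} exactly with $f=0$. When the two solutions are equal and $f=0$, \eqref{eq:L} is the linearized system that defines $F'(\phi)\xi$. We calculate with solutions in $C([0,T];H^1)\cap C^1([0,T];L^2)$ and extend $F'(\phi)$ by density.

Put $a_\pm=\zeta\pm\sqrt h\,w$ and $c_\pm=\sqrt h\pm U\ge\kappa$. Diagonalizing \eqref{eq:L} gives
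\begin{equation}\label{eq:char}
\big|\partial_t(a_\pm^2)\pm\partial_x(c_\pm a_\pm^2)\big|\le C(|W|^2+|f|^2).
\end{equation}
The sum of the two expressions gives the usual energy estimate, by Gronwall's lemma. Their difference gives
\begin{equation}\label{eq:diff}
\big|\partial_t(a_+^2-a_-^2)+\partial_x(c_+a_+^2+c_-a_-^2)\big|\le C(|W|^2+|f|^2),
\end{equation}
which we integrate over $(-\infty,y)\times(0,T)$. Together these yield
\begin{equation}\label{eq:trace}
\sup_t\|W(t)\|^2+\sup_y\int_0^T|W(y,t)|^2dt\le C\Big(\|\xi\|^2+\int_0^T\|f\|^2dt\Big).
\end{equation}
In particular, $F$ is Lipschitz on $\Cc$ in the $L^2$ norm, and $F'(\phi)$ is bounded uniformly on $\Cc$.

Until the end of Step 3, let $W$ be the difference of the solutions with data $\phi$ and $\tilde\phi$. Put $\xi=\phi-\tilde\phi$ and $Y=\|F(\phi)-F(\tilde\phi)\|$. We claim that for $|K|/\kappa<\tau\le T$
\begin{equation}\label{eq:inner}
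\|\xi\|^2\le C\int_0^\tau\int_{x_1}^{x_2}|W|^2dx\,dt,
\end{equation}
where $C$ depends on $\tau$, $\kappa$ and an upper bound for $M$, but not on $T$.

To prove this, extend $\zeta,h$ evenly and $w,U$ oddly to $t<0$. For $y\in[x_1,x_2]$ put
\[
S(x)=\int_{|t|<\tau-|x-y|/\kappa}(c_+a_+^2+c_-a_-^2)(x,t)\,dt .
\]
Differentiate in the direction away from $y$ and use \eqref{eq:diff}. The boundary terms are nonpositive because $c_\pm\ge\kappa$, so Gronwall's lemma gives $S(x)\le CS(y)$. For $|t|<\varepsilon$, the function $W(t)$ is supported within distance $C\varepsilon$ of $K$, and the energy estimate run backwards gives $\|\xi\|\le C\|W(t)\|$. Fix $\varepsilon$ so small that $\varepsilon+(|K|+C\varepsilon)/\kappa<\tau$. Then
\[
\|\xi\|^2\le C\int_{-\varepsilon}^{\varepsilon}\|W(t)\|^2dt\le CS(y).
\]
Averaging over $y$ proves \eqref{eq:inner}.

\emph{Step 2: stability in case (a).} The Riemann invariants $u\pm2(\sqrt{1+\eta}-1)$ are constant along the curves $\dot x=u\pm\sqrt{1+\eta}$, whose speeds are at least $\kappa$ in modulus. Since $\kappa T>|K|$, both curves through a point of $K\times\{T\}$ start outside $K$, where the invariants vanish. So both solutions, and hence $W$, vanish on $K\times\{T\}$.

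Let $\theta_\pm(x)$ be positive affine functions on $[x_1,x_2]$, and put $Q(t)=\int_{x_1}^{x_2}(\theta_+a_+^2+\theta_-a_-^2)\,dx$. By \eqref{eq:char},
\[
-Q'\le CQ+\big[\theta_+c_+a_+^2-\theta_-c_-a_-^2\big]_{x_1}^{x_2}.
\]
Since $a_++a_-=2\zeta$, we have $a_\pm^2\le8\zeta^2+2a_\mp^2$. Choose the weights so that $\theta_-c_-\ge2\theta_+c_+$ at $x_2$ and $\theta_+c_+\ge2\theta_-c_-$ at $x_1$ for all $t$. The bracket is then at most $C(\zeta(x_1,t)^2+\zeta(x_2,t)^2)$. As $Q(T)=0$, Gronwall's lemma gives $Q\le CY^2$ on $[0,T]$. Now \eqref{eq:inner} with $\tau=T$ proves \eqref{eq:stab}.

\emph{Step 3: stability in case (b).} Here we adapt the proof of Proposition~\ref{prop:obs}. Fix $\kappa=\frac12\inf\sqrt D$ and $\tau=1+|K|/\kappa$. Let $T\ge\tau$, and take $\delta$ so small that $MT\le1$. In this step $C$ is independent of $T$ and $\delta$, while $C_T$ may depend on $T$. The functions $h-D$ and $U$, and their first derivatives, are bounded by $CM$. For $\En=\zeta^2+hw^2$, direct calculation gives
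\begin{equation}\label{eq:En}
\partial_t\En+\partial_x(2h\zeta w+U\En)=-U_x\zeta^2+(h_t+Uh_x-hU_x)w^2=O(M)\En .
\end{equation}
In particular $\|W(t)\|\le C\|\xi\|$ on $[0,T]$.

Let $r(x)=\exp\int_{-\infty}^x(|D'|/D+\mathbf 1_{(x_1,x_2)})$. This function is bounded and Lipschitz, with $r'\ge\mathbf 1_{(x_1,x_2)}$ and $(rD)'\ge D\mathbf 1_{(x_1,x_2)}$. From \eqref{eq:L},
\begin{align*}
\frac d{dt}\int2rD\zeta w\,dx={}&\int\big((rD)'\zeta^2+r'D^2w^2\big)dx\\
&-\int2rD\Big(U(\zeta w)_x+2U_x\zeta w+w\big((h-D)w\big)_x\Big)dx .
\end{align*}
After integration by parts the last integral is $O(M)\|W\|^2$. Hence $E(t)=\int_{x_1}^{x_2}\En\,dx$ satisfies $\int_0^TE\,dt\le C\|\xi\|^2$, and so $\min_{[0,T]}E\le C\|\xi\|^2/T$. By \eqref{eq:En} and \eqref{eq:trace}, the oscillation of $E$ on $[0,T]$ is at most $C_T(Y\|\xi\|+M\|\xi\|^2)$. Inserting these bounds in \eqref{eq:inner} gives
\[
\|\xi\|^2\le\frac CT\|\xi\|^2+C_TM\|\xi\|^2+C_TY\|\xi\| .
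\]
Choose $T_0\ge\tau$ with $C/T_0\le1/4$, and then $\delta_0$ with $C_TM\le1/4$. This proves \eqref{eq:stab}, with a constant independent of $\delta\le\delta_0$.

\emph{Step 4: convergence.} We verify a tangential cone condition and argue as in \cite{HNS}. Let $\phi\in\Cc$ have solution $(\eta,u)$, and put $e=\phi-\phi^{(t)}$ and $R=F(\phi)-F(\phi^{(t)})$. The difference $W$ of the two solutions also satisfies \eqref{eq:L} with $(h,U)=(D+\eta,u)$ and $f=\partial_x(\zeta w,\frac12w^2)$. By interpolation,
\[
\|f(t)\|\le C\|W\|\,\|W_x\|_{L^\infty}\le C\|W\|^{5/4}\|W\|_{H^2}^{3/4}\le C\|e\|^{5/4}.
\]
Subtracting the linearized solution and using \eqref{eq:trace}, we get $\|R-F'(\phi)e\|\le C\|e\|^{5/4}$. By \eqref{eq:stab} this is at most $\frac12\|R\|$ when $\|e\|\le\rho$, for a suitable $\rho>0$. For such $e$,
\[
\langle\nabla\J(\phi),e\rangle=\langle R,F'(\phi)e\rangle\ge\tfrac12\|R\|^2\ge c\|e\|^2,\qquad\|\nabla\J(\phi)\|\le C\|e\| .
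\]
The projection $P_\Cc$ is nonexpansive and fixes $\phi^{(t)}$. So if $\|e_n\|\le\rho$ and $\gamma\le\gamma_0=c/C^2$, then
\[
\|e_{n+1}\|^2\le(1-2c\gamma+C^2\gamma^2)\|e_n\|^2\le(1-c\gamma)\|e_n\|^2,
\]
and the result follows by induction. In case (b), $\rho$ does not depend on $\delta$ and $\|e_0\|\le2\delta$. It therefore suffices to reduce $\delta_0$ so that $2\delta_0\le\rho$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have found necessary and sufficient conditions for gradient descent to recover the initial displacement in the linear one-dimensional SWE, for every depth satisfying \eqref{eq:D}. With an infinite record, two points at any separation suffice for all $L^2$ data. Resonant frequencies do not prevent convergence in this case, but they slow it to order $n^{-1/4}$ for compactly supported errors that excite them. With a finite record longer than $T_*$ they are the only obstruction within $\Omega_T$, and a generic third point removes them.

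At constant depth and with an infinite record, the convergence exponent depends on the ratios of the spacings and not on their overall scale. Equal spacing gives the smallest exponent, and badly approximable ratios give the largest.

For the nonlinear equations, under the hypotheses of Theorem~\ref{thm:nl}, two points at any separation determine the displacement with Lipschitz stability, and the projected iteration converges geometrically. This rate is faster than in the linear theory because the projection uses the known support of the displacement, which iteration \eqref{eq:iter} ignores.

Several questions remain. We give no rate in Theorem~\ref{thm:main}(iii), and we have not found the best exponent over variable depth. The nonlinear result does not cover breaking waves or large waves over bathymetry. Observation noise and the two-dimensional problem are also left for future work.

\end{document}
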